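# Degree Lower Bounds for Relaxations of Linearizable Quadratic Minimum Spanning Tree Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waddell showed that the linearizable instances of the quadratic minimum spanning tree problem (QMSTP) correspond to the linear equations valid for a lifted feasible set. On complete graphs, the first level of the reformulation-linearization technique (RLT) implies all of these equations. We show that other graphs require linearly many levels. This remains true for a stronger hierarchy in the edge variables, which admits all products of subtour constraints and squares up to a given degree. On two equal cliques glued at two vertices, with $n$ vertices in total, its relaxations of degree at most $(n-6)/20$ are inexact on an instance in which all spanning trees have the same cost.

For an arbitrary biconnected graph, let $w$ be the largest integer such that both sides of some 2-separation have treewidth at least $w$. The degree at which the stronger hierarchy solves every linearizable instance is between $w^{\Omega(1)}$ and $8w+24$, and it is $\Theta(w)$ if the graph is planar.

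**Key Words:** linearizable, quadratic minimum spanning tree, reformulation-linearization technique, sum of squares, treewidth

## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ vertices, and let $\mathbf X(G)$ be the convex hull of the incidence vectors of its spanning trees. The quadratic minimum spanning tree problem is

$$\text{QMSTP: minimize}\Big\{\sum_{e}c_ex_e+\sum_{e<f}q_{ef}x_ex_f:\ x\in\mathbf X(G),\ x\text{ binary}\Big\}.$$

The problem is NP-hard, and exact methods depend on lower bounds. Two standard sources of bounds are the RLT of Sherali and Adams [12, 16] and semidefinite programming [6, 8].

An instance is *linearizable* if its objective agrees with an affine function on all spanning trees. Such an instance can be solved greedily. Waddell [18] proved that linearizable instances correspond to the equations valid for the affine hull of

$$P(G)=\{(x,y):\ x\in\mathbf X(G),\ x\text{ binary},\ y_{ef}=x_ex_f\ \ \forall e<f\},$$

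and that the same holds for general quadratic combinatorial optimization problems. Applying this theorem requires a way to generate the equations. The level-1 RLT generates all of them for the quadratic assignment problem [19] and for the QMSTP on complete graphs [3, 18]. On some biconnected graphs the level-1 RLT equalities are not enough [3, 18]. It is natural to hope that the missing equations appear once inequalities, semidefinite constraints, or a few more levels are added.

Our main contribution is to show that they need not, and to identify the graphs on which they do. We use a hierarchy that contains both the RLT and Lasserre's hierarchy. Let $\rho(G)$ be the least degree at which it solves every linearizable instance on $G$. We prove the following.

- For two equal cliques glued at two vertices, $\rho(G)>(n-6)/20$ (Theorem 3.4). This is the largest possible order of growth for biconnected graphs. The gap in this example is positive, but we do not estimate its size.
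- For every biconnected graph, $w^{\Omega(1)}\le\rho(G)\le8w+24$, with $w$ as in the abstract. For planar biconnected graphs, $\rho(G)=\Theta(w)$ (Theorem 3.6). The lower bounds here come with a constant additive gap on an instance with quadratic costs in $\{0,2\}$.

The lower bounds apply to the RLT and to Lasserre's hierarchy, even with all subtour constraints present. They do not cover formulations with additional variables, such as those of [17]. They also show that the strongest linearization-based bound of Hu and Sotirov [7], which is exact on linearizable instances, is not dominated by any sublinear level of these hierarchies.

The closest earlier lower bounds are those of Grigoriev [5] and Laurent [9]; see also [10]. They show that low-degree sums of squares cannot certify that a sum of otherwise unconstrained binary variables is an integer. Our obstruction is of the same kind. The new difficulty is to satisfy the exponentially many subtour constraints as well. Treewidth has been used to bound lift-and-project levels before [1], but in a graph recording which variables interact. That graph is complete for the QMSTP.

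Section 2 defines the relaxations for general polytopes. Section 3 proves the results for the QMSTP, and Section 4 lists open questions. Two proofs are deferred to the Appendix.

## 2 Relaxations of Linearizable Problems

We identify sets with their incidence vectors and write $x(F)=\sum_{e\in F}x_e$ and $x^F=\prod_{e\in F}x_e$. The falling factorial $a(a-1)\cdots(a-j+1)$ is denoted by $(a)_j$. Let $Q\subseteq[0,1]^E$ be a nonempty polytope, and let $D\ge2$ be an integer.

**Definition 2.1.** A *degree-$D$ pseudo-expectation on $Q$* is a linear functional $L$ on the real polynomials of degree at most $D$ such that

- (a) $L(1)=1$;
- (b) $L((x_e^2-x_e)f)=0$ whenever $\deg f\le D-2$;
- (c) $L(g_1\cdots g_rf^2)\ge0$ whenever $g_1,\dots,g_r$ are affine functions nonnegative on $Q$, $r\ge0$, and $r+2\deg f\le D$.

The *degree-$D$ relaxation* minimizes $L(\text{objective})$ over all such $L$. It is *exact* if its value equals the minimum over the binary points of $Q$.

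**Lemma 2.1.** *Suppose that $Q$ has binary vertices. The degree-$D$ relaxation is exact on all linearizable instances if and only if every degree-$D$ pseudo-expectation annihilates every polynomial $h$ of degree at most two that vanishes on the vertices of $Q$.*

*Proof.* Evaluation at a vertex is a pseudo-expectation, so the relaxation gives a lower bound. A linearizable objective is an affine function plus such an $h$, and $(L(x_e))_{e\in E}\in Q$ by (c). This proves the "if" direction. Conversely, $h$ and $-h$ are linearizable objectives up to constants, so exactness gives $L(\pm h)\ge0$. □

These polynomials $h$ correspond to the valid equations in Waddell's theorem.

We make two remarks on Definition 2.1. First, a pseudo-expectation of degree $t+1$ gives a feasible solution of the level-$t$ RLT, and one of degree $2t+2$ gives a feasible solution of level $t$ of Lasserre's hierarchy. This holds for every linear description of $Q$.

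Second, if an affine function $g$ vanishes on $Q$, then $L(gf)=0$ for $\deg f<D$. To see this, apply (c) to products of $\pm g$ with variables. Conversely, by Farkas' lemma, (c) follows once this identity holds for the equations of one description of $Q$ and (c) holds for the inequalities of that description.

**Lemma 2.2.** *If $L_1,L_2$ are degree-$D$ pseudo-expectations on $Q_1,Q_2$, then $L(f_1(x)f_2(y))=L_1(f_1)L_2(f_2)$ defines one on $Q_1\times Q_2$.*

*Proof.* Only (c) needs checking. An affine function nonnegative on $Q_1\times Q_2$ is a sum of one nonnegative on $Q_1$ and one nonnegative on $Q_2$. We may therefore assume that each $g_i$ depends only on $x$ or only on $y$. The form $f\mapsto L(g_1\cdots g_rf^2)$ is then a restriction of a tensor product of two positive semidefinite forms. □

We will also need the following known result.

**Theorem 2.3** (Grigoriev [5], Laurent [9]). *Define a linear functional on polynomials in $z_1,\dots,z_{2k-1}$, reduced by $z_i^2=z_i$, by*

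$$\Lambda(z^I)=\frac{(k-\frac12)_{|I|}}{(2k-1)_{|I|}}.$$

*Then $\Lambda(f^2)\ge0$ for $\deg f\le k-1$, and $\Lambda\big((\sum_iz_i-k+\frac12)f\big)=0$ for $\deg f\le2k-2$.*

Both $z_i$ and $1-z_i$ equal their own squares after reduction. Hence, for $k\ge3$, $\Lambda$ is a pseudo-expectation of degree $k-1$ on

$$Z_k=\Big\{z\in[0,1]^{2k-1}:\ \sum_iz_i=k-\tfrac12\Big\}.$$

## 3 The Degree Needed for Linearizable QMSTP Instances

Section 3.1 introduces the instances that we use, and Section 3.2 proves the upper bound. Section 3.3 constructs a dense example and a planar example. Section 3.4 extends the planar example to a lower bound for every biconnected graph.

### 3.1 QMSTP Background

Graphs may have parallel edges. A graph is *biconnected* if it is connected and loopless, has at least two edges, and has no cut vertex. For $n\ge3$, the polytope $\mathbf X(G)$ is described by

$$x(E)=n-1,\qquad x\ge0,\qquad x(E(S))\le|S|-1\quad(S\subsetneq V,\ |S|\ge2),\tag{1}$$

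where $E(S)$ is the set of edges inside $S$ [15].

For $A\subseteq E$, let $V(A)$ be the set of ends of edges in $A$, and let $G_A=(V(A),A)$. A *2-separation* of a biconnected graph $G$ is a partition $(A,B)$ of $E$ into nonempty sets such that $V(A)\cap V(B)$ consists of exactly two vertices $s,t$. We write $G_A+st$ for $G_A$ with a new edge $st$. It is a biconnected minor of $G$.

Let $\mathcal A_1$ be the set of spanning trees of $G_A$. Let $\mathcal A_0$ be the set of its spanning forests with two components, one containing $s$ and the other $t$. Define $\mathcal B_1,\mathcal B_0$ likewise. The set of spanning trees of $G$ is

$$(\mathcal A_1\times\mathcal B_0)\cup(\mathcal A_0\times\mathcal B_1).\tag{2}$$

Put

$$\tau_A=x(A)-|V(A)|+2,\qquad \sigma_A=\tau_A(\tau_A-1).$$

Since $\tau_A=i$ on $\mathcal A_i$, the polynomial $\sigma_A$ vanishes on all spanning trees. For a single edge, $\sigma_{\{e\}}=x_e^2-x_e$. For the two edges at a vertex of degree two in a simple graph, $\sigma_A=0$ is equation (20) of [18].

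The *separation instance* of $A$ has $q_{ef}=2$ and $c_e=4-2|V(A)|$ for $e,f\in A$, and all other costs zero. On binary points its objective is $\sigma_A$ plus a constant. All spanning trees therefore have the same cost, and the instance is linearizable. The gap of the relaxation is the maximum of $-L(\sigma_A)$. It is at most $\frac14$, because $\sigma_A+\frac14=(\tau_A-\frac12)^2$.

Let $\rho(G)$ be the least $D\ge2$ for which the degree-$D$ relaxation on $\mathbf X(G)$ is exact on all linearizable instances. Writing $\operatorname{tw}$ for treewidth, set

$$w(G)=\max_{(A,B)}\ \min\{\operatorname{tw}(G_A),\operatorname{tw}(G_B)\},$$

where the maximum is over all 2-separations. One side may be a single edge, so $w(G)\ge1$.

### 3.2 A Sufficient Degree for Exactness

The next lemma is a tool that reduces exactness to separation instances. It is proved in the Appendix and is not needed for the lower bounds.

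**Lemma 3.1.** *Let $G$ be biconnected. Let $\mathcal V(G)$ be the span of the polynomials $\sigma_A$, over all 2-separations, and the products of $x(E)-n+1$ with affine functions. Then $\mathcal V(G)$ contains every polynomial of degree at most two that vanishes on all spanning trees.*

**Theorem 3.2.** *Every biconnected graph satisfies $\rho(G)\le8w(G)+24$.*

*Proof.* Put $b=w(G)+3$, and let $L$ be a pseudo-expectation of degree $8b$. By Lemmas 2.1 and 3.1, it suffices to show that $L(\sigma_A)=0$ for every 2-separation $(A,B)$. The equation in (1) gives $\tau_B=1-\tau_A$, so $L(\sigma_A)=L(\sigma_B)$. We may thus assume that $\operatorname{tw}(G_A)\le w(G)$.

Branchwidth is at most treewidth plus one [13]. Hence $A$ can be split recursively into two parts, down to single edges, so that each part $F$ shares at most $w(G)+1$ vertices with $A\setminus F$. It then shares $b_F\le b$ vertices with $E\setminus F$. For a spanning tree $T$, each component of $(V(F),T\cap F)$ contains one of these $b_F$ vertices. On spanning trees, $x(F)$ therefore takes values in

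$$I_F=\{|V(F)|-b_F,\dots,|V(F)|-1\}.$$

Let $\pi_F=\prod_{i\in I_F}(x(F)-i)$. We prove by induction that $L(\pi_F^2)=0$. For a single edge, this follows from (b).

Suppose that $F$ splits into $F_1,F_2$, and write $u=x(F_1)$ and $v=x(F_2)$. By induction and the Cauchy–Schwarz inequality, $L(\pi_{F_1}f)=L(\pi_{F_2}f)=0$ for $\deg f\le4b$. Let $\delta_{ij}(u,v)$ be the Lagrange polynomials of the grid $I_{F_1}\times I_{F_2}$, which have degree at most $2b-2$. Put $\lambda_{ij}=L(\delta_{ij})$. Division by $\pi_{F_1}$ and $\pi_{F_2}$ gives

$$L(\Phi(u,v))=\sum_{i,j}\lambda_{ij}\Phi(i,j)\qquad\text{whenever }\deg\Phi\le4b.\tag{3}$$

Taking $\Phi=\delta_{ij}^2$ shows that $\lambda_{ij}\ge0$.

If $i+j\notin I_F$, there is an affine function $g$ with $g(u+v)\ge0$ on $\mathbf X(G)$ and $g(i+j)<0$. Then $0\le L(g(u+v)\delta_{ij}^2)=g(i+j)\lambda_{ij}$, so $\lambda_{ij}=0$. Now (3) gives $L(\pi_F^2)=0$.

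Finally, $\pi_A=\sigma_A$, and $L(\sigma_A^2)=0$ implies $L(\sigma_A)=0$. □

Two remarks are in order. First, one side of any 2-separation has at most $n/2+1$ vertices, so $\rho(G)\le4n+24$.

Second, Theorem 3.2 fails for the RLT alone. Take a cycle $C$ consisting of two $s$–$t$ paths with $\ell$ edges each. Add a vertex joined to each of $s$ and $t$ by $\ell$ parallel edges. This graph $G$ has treewidth two, $|C|=n-1$, and $\sigma_C(C)=2$.

An RLT constraint of level less than $\ell$ comes from a product $\pi=g\,x^I\prod_{e\in J}(1-x_e)$, where $g$ is an affine function nonnegative on $\mathbf X(G)$ and $|I|+|J|<\ell$. We claim that if $\pi$ vanishes on all spanning trees, then $\pi(C)=0$. This is clear unless $I\subseteq C$ and $J\cap C=\emptyset$. In that case $G/I\setminus J$ is biconnected, so the affine hull of its spanning trees is given by the cardinality equation alone. That hull contains $C\setminus I$, which proves the claim.

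Thus the uniform distribution on spanning trees remains RLT-feasible when mixed with a small mass on $C$. The mixture does not annihilate $\sigma_C$.

### 3.3 Examples

Let $H$ be a biconnected graph with at least three vertices and a marked edge $e_0=st$. Put $E'=E(H)-e_0$, and for $\theta\in[0,1]$ define

$$Q(H,\theta)=\{x\in\mathbb R^{E'}:(x,\theta)\in\mathbf X(H)\}.$$

By (1), this polytope is described by $x(E')=|V(H)|-1-\theta$, $x\ge0$, and

$$g_S^\theta(x):=|S|-1-x(E(S)-e_0)-\theta\,[s,t\in S]\ \ge0\qquad(S\subsetneq V(H),\ |S|\ge2).\tag{4}$$

Here $[s,t\in S]$ is $1$ if both vertices lie in $S$, and $0$ otherwise.

**Lemma 3.3.** *Let $(A,B)$ be a 2-separation of a biconnected graph $G$. Suppose that $H_1$ and $H_2$ are minors of $G_A+st$ and $G_B+st$, with the new edges as their marked edges. If $Q(H_1,\theta)$ and $Q(H_2,1-\theta)$ carry degree-$D$ pseudo-expectations, then $\mathbf X(G)$ carries one with $L(\sigma_A)=-\theta(1-\theta)$.*

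*Proof.* A connected minor of a connected graph can be formed by contracting a forest and deleting edges. Set the contracted variables to $1$ and the deleted variables to $0$. This gives pseudo-expectations on $Q_1=Q(G_A+st,\theta)$ and $Q_2=Q(G_B+st,1-\theta)$. Let $L$ be their product from Lemma 2.2. Since $\tau_A=1-\theta$ on $Q_1$, the value $L(\sigma_A)$ is as stated.

It remains to check that $Q_1\times Q_2\subseteq\mathbf X(G)$. Points $x\in Q_1$ and $y\in Q_2$ can be written as $x=\theta x^0+(1-\theta)x^1$ and $y=(1-\theta)y^0+\theta y^1$, with $x^i\in\operatorname{conv}\mathcal A_i$ and $y^i\in\operatorname{conv}\mathcal B_i$. Then $(x,y)=\theta(x^0,y^1)+(1-\theta)(x^1,y^0)$ lies in $\mathbf X(G)$ by (2). □

For the first example, let $G_p$ consist of two copies $A,B$ of $K_p-st$ that share only the vertices $s,t$. It has $n=2p-2$ vertices. Recall that $\rho(K_p)=2$ by [3, 18].

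**Theorem 3.4.** *If $D\ge2$ and $p\ge10D+4$, then the degree-$D$ relaxation is inexact on the separation instance of $A$ in $G_p$. Consequently, $\rho(G_p)>(n-6)/20$ for every $p\ge3$.*

*Proof.* Fix $\eta\in\{0,1\}$. We show that $Q(K_p,\theta)$ carries a degree-$D$ pseudo-expectation for every $\theta\in[0,1]$ close enough to $\eta$. Lemma 3.3, applied with a small $\theta>0$, then gives the first assertion. The second follows from it and from $\rho\ge2$.

*The functional.* Call $F\subseteq E'$ *admissible* if $F+st$ is a forest. If $\eta=1$, let $\mathcal T$ consist of the sets $T\subseteq E'$ for which $T+st$ is a spanning tree. If $\eta=0$, let $\mathcal T$ consist of the spanning trees $T\subseteq E'$ whose $s$–$t$ path has more than $3D$ edges. In both cases each $T\in\mathcal T$ lies in $Q(K_p,\eta)$ and has $N=p-1-\eta$ edges. Its subsets of size at most $3D$ are admissible.

Choose $T$ uniformly from $\mathcal T$. Borrowing the falling factorials of Theorem 2.3, define

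$$L_\theta(x^F)=\Pr[F\subseteq T]\,\frac{(p-1-\theta)_{|F|}}{(N)_{|F|}}\qquad(|F|\le3D).$$

Extend $L_\theta$ by linearity and the rule $x_e^2=x_e$, which we use throughout this proof. Conditions (a) and (b) hold, and $L_\eta$ is the expectation over $T$. Moreover, $L_\theta(x^F)=0$ if $F$ is not admissible. The identity $\sum_{e\notin F}\Pr[F+e\subseteq T]=(N-|F|)\Pr[F\subseteq T]$ gives

$$L_\theta\big((x(E')-(p-1-\theta))\,x^F\big)=0\qquad(|F|<3D).\tag{5}$$

*Reducing condition (c).* It remains to check (c) for the inequalities $x_e\ge0$ and (4). A factor $x_e$ can be absorbed into the square. The factor for $S=\{s,t\}$ is a nonnegative constant and can be dropped.

Put $\gamma_S=g_S^\theta$ if $\eta=0$, and $\gamma_S=g_S^1$ if $\eta=1$. In both cases $g_S^\theta-\gamma_S$ is a nonnegative constant. It therefore suffices to prove that

$$L_\theta(\Gamma f^2)\ge0,\qquad\text{where }\Gamma=\gamma_{S_1}\cdots\gamma_{S_r},\quad r\le D,\quad\deg f\le D,\tag{6}$$

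for sets $S_i\ne\{s,t\}$ as in (4). Fix such a list of sets.

By (5), replacing a monomial $x^F$ of $f$ with $|F|<D$ by $\sum_{e\notin F}x^{F+e}/(p-1-\theta-|F|)$ does not change the left side of (6). We may thus assume that $f=\sum_{|F|=D}f_Fx^F$.

*Monomials that never contribute.* Let $F^\eta$ denote $F$ if $\eta=0$, and $F+st$ if $\eta=1$. Call $F$ *loose* if it is admissible and every $S_i$ induces a disconnected subgraph of $(V(K_p),F^\eta)$. For admissible $F$, this means that $g_{S_i}^\eta(F)>0$ for all $i$. The empty set is loose, and subsets of loose sets are loose.

We claim that if $|F|=|F'|=D$ and $F$ is not loose, then $L_\theta(\Gamma x^Fx^{F'})=0$ for every $\theta$. This is clear if $F$ is not admissible. Otherwise some $S=S_i$ is connected in $F^\eta$. When $\eta=0$, admissibility prevents this $S$ from containing both $s$ and $t$. So $\gamma_S=g_S^\eta$ in either case, and

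$$x^F\gamma_S=-\sum_{e\in(E(S)\cap E')\setminus F}x^{F+e}.$$

None of these sets $F+e$ is admissible, which proves the claim. We may therefore assume that $f$ is supported on loose sets.

*The remaining form is positive definite.* Let $\mathcal T^+$ consist of those $T\in\mathcal T$ with $g^\eta_{S_i}(T)>0$ for all $i$. The Appendix proves the following.

> **Rank fact.** Let $0\le k\le D$, and let $f$ be a linear combination of monomials $x^F$ with $F$ loose and $|F|=k$. If $f$ vanishes on $\mathcal T^+$, then all its coefficients are zero.

Consider the matrix with entries $L_\theta(\Gamma x^Fx^{F'})$, indexed by the loose sets of size $D$. At $\theta=\eta$ its quadratic form is $\mathbb E[\Gamma(T)f(T)^2]$, where $\Gamma\ge0$ on $\mathcal T$ and $\Gamma>0$ on $\mathcal T^+$. By the rank fact, the matrix is positive definite there. Its entries are continuous in $\theta$, so it stays positive definite near $\eta$. There are finitely many lists $S_1,\dots,S_r$, so one neighborhood of $\eta$ serves for all of them. □

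The second example is planar and works at $\theta=\frac12$, which gives the largest possible gap. Given $D\ge2$, put $k=D+1$ and $\ell=16k$. The graph $H_D$ has three ingredients.

1. There are $k$ *rows*. Row $i$ is the path $v_{i,0}v_{i,1}\cdots v_{i,2\ell}$.
2. For $1\le i<k$ and $1\le j\le2\ell$ with $i+j$ even, a *switch* vertex $u_{i,j}$ is adjacent to $v_{i,j-1}$, $v_{i,j}$, $v_{i+1,j-1}$ and $v_{i+1,j}$.
3. A vertex $s$ is joined to both ends of every row by $2k$ *spokes*. The marked edge $e_0$ is the spoke to $t=v_{1,0}$.

This graph is planar and biconnected, and it has at most $48k^2$ vertices.

**Theorem 3.5.** *The polytope $Q(H_D,\frac12)$ carries a degree-$D$ pseudo-expectation.*

*Proof.* Give each switch an independent uniform bit. According to its bit, $u_{i,j}$ is inserted into row $i$ or row $i+1$: the row edge between columns $j-1$ and $j$ is replaced by the two-edge path through $u_{i,j}$. The parity condition ensures that no two switches compete for a row edge.

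Every bit vector $\xi$ thus selects $k$ disjoint paths that cover all vertices except $s$. Let $x(\xi)$ be their incidence vector on the edges other than spokes. It is an affine function of $\xi$. Assign variables $z$ to the $2k-1$ unmarked spokes, and define

$$L(f)=\mathbb E_\xi\,\Lambda\big(f(x(\xi),z)\big).$$

Conditions (a) and (b) are immediate. The paths have $|V(H_D)|-1-k$ edges in total, so Theorem 2.3 gives the required identity for the cardinality equation.

We claim that, for each fixed $S$, the function $z\mapsto g_S^{1/2}(x(\xi),z)$ is nonnegative on $Z_k$ except with probability at most $e^{-9k/2}$. Let $\kappa$ be the number of segments in which the selected paths meet $S$. If $s\notin S$, the function equals $\kappa-1\ge0$.

If $s\in S$, the function equals $\kappa$ minus the weight of the spokes inside $S$. Here $e_0$ has weight $\frac12$, each spoke has weight at most one, and all spokes together have weight $k$. There are three cases.

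- If $S$ meets every row, then $\kappa\ge k$.
- If $S$ contains no entire row, then distinct row ends in $S$ lie in distinct segments. So $\kappa$ is at least the number of spokes inside $S$.
- Otherwise $S$ contains one row and misses another. For each of the $\ell$ odd values of $j$, choose $i$ such that exactly one of $v_{i,j},v_{i+1,j}$ lies in $S$. One of $u_{i,j},u_{i,j+1}$ exists, and it is adjacent to both of these vertices. At least one value of its bit therefore selects an edge between $S$ and its complement. These $\ell=16k$ switches are distinct. By Hoeffding's inequality, at least $2k$ selected edges leave $S$, except with probability at most $\exp(-2(6k)^2/(16k))=e^{-9k/2}$. Each segment accounts for at most two such edges, so in that event $\kappa\ge k$.

This proves the claim.

Now let $g_1,\dots,g_r$ be defining inequalities of $Q(H_D,\frac12)$, with $r+2\deg f\le D$. Put

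$$\Phi(\xi)=\Lambda\big((g_1\cdots g_rf^2)(x(\xi),z)\big).$$

Since $\Lambda$ is a degree-$D$ pseudo-expectation on $Z_k$, the claim gives $\Pr[\Phi<0]\le De^{-9k/2}$.

We finish with the standard fact that a low-degree polynomial cannot concentrate on so rare an event. As $\deg\Phi\le D$, Bonami's inequality [11, Chapter 9] gives $\|\Phi\|_4\le3^{D/2}\|\Phi\|_2$. Hölder's inequality then gives $\|\Phi\|_2\le3^D\|\Phi\|_1$. By Cauchy–Schwarz,

$$\mathbb E\,\Phi\ \ge\ \|\Phi\|_1-2\|\Phi\|_2\sqrt{\Pr[\Phi<0]}\ \ge\ \|\Phi\|_1\Big(1-\sqrt{4D\,9^De^{-9k/2}}\Big).$$

Since $e^{9/2}>90$, the last radicand is at most $4k\cdot10^{-k}<1$. Hence $L(g_1\cdots g_rf^2)=\mathbb E\,\Phi\ge0$. □

### 3.4 Which Graphs Require High Degree

We now show that the planar example occurs in every 2-separation whose sides both have large treewidth.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $(A,B)$ be a 2-separation of a biconnected graph $G$, and let $D\ge2$. Suppose that both sides have treewidth at least $D^C$, or that $G$ is planar and both sides have treewidth at least $CD$. Then the degree-$D$ relaxation has gap $\frac14$ on the separation instance of $A$. Consequently,*

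$$w(G)^{1/C}\le\rho(G)\le8w(G)+24$$

*for every biconnected $G$, and $\rho(G)\ge w(G)/C$ if $G$ is also planar.*

*Proof.* By Lemma 3.3 and Theorem 3.5, it suffices to find $H_D$ as a minor of $J=G_A+st$, with the new edge $e=st$ as its marked edge. The argument for $B$ is identical. Note that $J$ is planar if $G$ is.

Draw $H_D$ with $v_{i,j}$ at $(2j,2i)$ and $u_{i,j}$ at $(2j-1,2i+1)$. Replace its vertex $s$ by a path running along the left, top and right sides, with one vertex for each spoke. All degrees are now at most four. Replace each vertex of degree four by a small 4-cycle. The result $H'$ is a biconnected plane graph of maximum degree three. It contracts to $H_D$ and has $e_0$ on its outer face.

Place three copies of $H'-e_0$ side by side, and call the ends of $e_0$ in each copy its *terminals*. Join the second terminal of each copy to the first terminal of the next, cyclically. The resulting graph $R$ is biconnected and has maximum degree three. After magnification by an absolute constant, its drawing can be routed along grid lines. Thus $R$ is a minor of a square grid of side $O(D)$.

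A graph of treewidth $w$ has a square grid minor of side $\Omega(w^\delta)$, for an absolute constant $\delta>0$ [2]. If the graph is planar, the side can be taken to be $\Omega(w)$ [14]. For large enough $C$, it follows that $J$ has an $R$ minor. Since $R$ has maximum degree three, $J$ contains a subdivision $R'$ of $R$.

If $e\notin R'$, biconnectivity gives a path through $e$ that has distinct ends in $R'$ and is otherwise disjoint from $R'$. Add this path to $R'$. Choose one of the three subdivided copies that contains neither $e$ nor an end of the added path.

The graph now obtained is biconnected, so it has a cycle through $e$ and an edge of the chosen copy. That copy is attached to the rest by only two edges, one at each terminal. The part of the cycle outside the copy is therefore a path between the terminals that contains $e$. Contract this path to $e$, contract the copy to $H_D-e_0$, and delete everything else. This gives the required minor.

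The bounds on $\rho(G)$ follow from this, from $\rho(G)\ge2$, and from Theorem 3.2. □

**Corollary 3.7.** *The largest value of $\rho(G)$ over biconnected graphs with at most $n$ vertices is $\Theta(n)$. Over planar biconnected graphs it is $\Theta(\sqrt n)$. On a class of biconnected graphs, some fixed degree solves all linearizable instances if and only if $w(G)$ is bounded on the class.*

*Proof.* The first statement follows from Theorems 3.2 and 3.4. Planar graphs have treewidth $O(\sqrt n)$. Two copies of $H_D-e_0$ glued at $s,t$ form a planar graph with at most $96(D+1)^2$ vertices and $\rho>D$. This gives the second statement, and Theorem 3.6 gives the third. □

## 4 Conclusions and Future Research

The level-1 RLT describes the lifted affine hull for assignments and for spanning trees of complete graphs. For spanning trees of general graphs, no sublinear level does so, even with squares and products of constraints. On biconnected graphs, the obstruction for this stronger hierarchy is a 2-separation with large treewidth on both sides. The equations $\sigma_A=0$ are easy to write down, so it is worth adding them to a relaxation explicitly.

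Two quantitative questions remain open. First, does a constant gap on a separation instance survive to degree $\Omega(n)$? We obtain gap $\frac14$ at degree $\Omega(\sqrt n)$, and only a positive gap at degree $\Omega(n)$. Second, is $\rho(G)=\Theta(w(G))$ for all biconnected graphs? We have proved this for planar graphs and for the graphs $G_p$.

## 5 Appendix

### The rank fact of Theorem 3.4

Consider a tree whose edge set $Y$ has size $2k$. A *folding* is a partition of $Y$ into a sequence of pairs $(a_1,b_1),\dots,(a_k,b_k)$ such that $a_j$ and $b_j$ share an end once all earlier pairs are contracted. Its polynomial is $\prod_j(x_{a_j}-x_{b_j})$.

Let $\mathcal H(Y)$ be the space of homogeneous multilinear polynomials of degree $k$ in the variables of $Y$ that are annihilated by $\partial=\sum_e\partial/\partial x_e$. We use the inner product in which the monomials are orthonormal.

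**Lemma 5.1.** *The polynomials of foldings span $\mathcal H(Y)$.*

*Proof.* They lie in $\mathcal H(Y)$. We use induction on $k$, the case $k=0$ being trivial. Let $h\in\mathcal H(Y)$ be orthogonal to all of them.

For adjacent edges $a,b$, let $h^{ab}$ be obtained from $h$ by interchanging $x_a$ and $x_b$. Then $h-h^{ab}=(x_a-x_b)h'$ with $h'\in\mathcal H(Y-a-b)$. Apply the induction hypothesis to the tree with $a$ and $b$ contracted. It shows that $h-h^{ab}$ is a combination of polynomials of foldings. Hence

$$0=\langle h,h-h^{ab}\rangle=\tfrac12\|h-h^{ab}\|^2.$$

Transpositions of adjacent edges generate all permutations of $Y$, so all coefficients of $h$ are equal. Now $\partial h=0$ forces $h=0$. □

*Proof of the rank fact.* We keep the notation of Theorem 3.4 and use induction on $k$.

**Step 1: realizing foldings in $\mathcal T^+$.** Let $Y$ be loose, with $|Y|=2k$. For each $i$, choose a vertex $v_i\notin S_i$, and put $W_0=V(Y)\cup\{s,t,v_1,\dots,v_r\}$. Let $J\subseteq\{1,\dots,r\}$ be maximal under inclusion subject to

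$$\Big|\bigcup_{i\in J}S_i\setminus W_0\Big|\le|J|.$$

Put $W=W_0\cup\bigcup_{i\in J}S_i$. By maximality, the sets $S_i\setminus W$ with $i\notin J$ satisfy Hall's condition. They therefore have distinct representatives $u_i$.

The set $W$ and the vertices $u_i$ account for at most $6D+2$ vertices. Choose further vertices $o_0,\dots,o_k$. At least $p-7D-3>3D$ vertices remain unused.

Join $o_0$ to one vertex in each component of the forest $(W,Y+st)$. Contracting these new edges and $st$ leaves a tree with edge set $Y$. Take any folding of this tree. Once the earlier pairs are contracted, $a_j$ and $b_j$ form a path of length two. Join $o_j$ to the original ends of $a_j$ and $b_j$ that lie at the two extremities of this path. Let $R$ be the set of all edges added at $o_0,\dots,o_k$.

Let $F$ contain exactly one edge from each pair. We claim that $R\cup F+st$ is a spanning tree on $W\cup\{o_0,\dots,o_k\}$. It has the right number of edges. By induction on $j$, it also connects the ends of $a_j$ and the ends of $b_j$. Indeed, the three contracted vertices of their path are each internally connected, $o_j$ links the two extremities, and the edge chosen in $F$ links the middle to one of them. The graph is therefore connected, as claimed.

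Add the edges $u_iv_i$ for $i\notin J$ to $R\cup F$. If $\eta=1$, attach all unused vertices as leaves to $s$. If $\eta=0$, add an $s$–$t$ path through all unused vertices. The result is a set $T_F\in\mathcal T$, and $T_F\setminus F$ does not depend on $F$.

In fact $T_F\in\mathcal T^+$. If $i\notin J$, then $u_i$ is isolated in the subgraph induced by $S_i$. If $i\in J$, then $S_i\subseteq W$, and all edges of $T_F$ inside $W$ belong to the loose set $Y$. For $k=0$, this shows that $\mathcal T^+\ne\emptyset$, which is the base case of the induction.

Now let $k\ge1$. Sum the equations $f(T_F)=0$ with signs $(-1)^{|F\cap\{b_1,\dots,b_k\}|}$. Every monomial that misses one of the $k$ pairs cancels. Since $f$ has degree $k$, what remains is $\sum_F\pm f_F=0$, with the same signs.

Thus the part of $f$ supported on $Y$ is orthogonal to the polynomial of every folding. By Lemma 5.1, it lies in the image of the adjoint of $\partial$. In other words, there is a function $\varphi_Y$ on the $(k-1)$-subsets of $Y$ such that

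$$f_F=\sum_{e\in F}\varphi_Y(F-e)\qquad(F\subseteq Y,\ |F|=k).\tag{7}$$

**Step 2: the functions $\varphi_Y$ agree.** The inclusion matrix between the $(k-1)$-subsets and the $k$-subsets of a $(2k-1)$-set is nonsingular [4]. Hence $\varphi_Y$ and $\varphi_{Y'}$ agree on their common domain whenever $|Y\cap Y'|=2k-1$.

Now let $Y,Y'$ be any loose $2k$-sets that contain a given $(k-1)$-set $I$. Exclude the vertices $s,t$, the at most $6k+2$ vertices of $Y\cup Y'$, and one vertex from each $S_i$. At least $k+2$ vertices remain, so we can choose a star $Z$ with $k+1$ edges on them.

This star is a separate component of $Y\cup Z+st$, and its vertex set contains no $S_i$. So $Y\cup Z$ is loose, and likewise $Y'\cup Z$. We can therefore pass from $Y$ to $I\cup Z$, and then to $Y'$, by single exchanges through loose $2k$-sets containing $I$. It follows that $\varphi_Y(I)=\varphi_{Y'}(I)$.

The same choice of a star extends every loose set of size $k-1$ or $k$ to a loose $2k$-set. Hence there is a single function $\varphi$ on the loose $(k-1)$-sets that satisfies (7) for every loose $k$-set $F$.

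**Step 3: lowering the degree.** If $T\in\mathcal T^+$, all its subsets of size at most $D$ are loose. Therefore

$$0=f(T)=(N-k+1)\sum_{I\subseteq T,\ |I|=k-1}\varphi(I).$$

The induction hypothesis gives $\varphi=0$, and so $f=0$. □

### Proof of Lemma 3.1

We use the standard fact that the affine hull of the spanning trees of a connected graph is obtained by fixing the number of edges in each block, with loops counted as blocks. Let $h$ be a polynomial of degree at most two that vanishes on all spanning trees. We work modulo $\mathcal V(G)$ and use induction on $|E|$.

**Case 1: every 2-separation has a side consisting of one edge.** Then $|E|\le3$, or $G$ is simple and 3-connected. We may take $h$ to be multilinear, with symmetric quadratic coefficients $q_{ef}$. Adding $\sum_e\lambda_ex_e(x(E)-n+1)$ changes $q_{ef}$ by $\lambda_e+\lambda_f$. By orthogonal projection, we may assume that $\sum_{f\ne e}q_{ef}=0$ for every $e$. If $|E|\le3$, this forces $q=0$.

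Otherwise, take adjacent edges $a=uv$ and $b=uv'$, and put $d_e=q_{ae}-q_{be}$ for $e\ne a,b$. Let $R$ range over the spanning forests with two components, one containing $u$ and the other containing $v,v'$. Since $h(R+a)=h(R+b)=0$, the sum $\sum_{e\in R}d_e$ does not depend on $R$.

Taking for $R$ the spanning trees of the biconnected graph $G-u$ shows that $d$ is constant on the edges of $G-u$. For any further edge $e=uz$, extend a spanning tree of $G-u-z$ once by $e$ and once by another edge at $z$. This shows that $d_e$ has the same constant value. Since $\sum_ed_e=0$, that value is zero.

Thus $q$ is invariant under transpositions of adjacent edges. It is therefore constant, and hence zero. In all cases $h$ is now affine, so it is a multiple of $x(E)-n+1$.

**Case 2: some 2-separation has $|A|,|B|\ge2$.** Write $x,y$ for the variables of $A,B$, and let $\beta(x,y)$ be the bilinear part of $h$. Put $U=\{x:x(A)=0\}$ and $W=\{y:y(B)=0\}$. Let $U_i\subseteq U$ and $W_i\subseteq W$ be the direction spaces of the affine hulls of $\mathcal A_i$ and $\mathcal B_i$. By (2), $\beta$ vanishes on $U_1\times W_0$ and on $U_0\times W_1$.

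Call the blocks of $G_A$ its *series parts*. They form a chain from $s$ to $t$. Call the blocks obtained after identifying $s$ with $t$ its *parallel parts*. Each of these contains an $s$–$t$ path of $G_A$. The space $U_1$ consists of the vectors summing to zero on each series part, and $U_0$ of those summing to zero on each parallel part. If there are several parallel parts, there is only one series part. So at least one of $U_0,U_1$ equals $U$, and similarly for $W$.

It follows that $\beta$ vanishes on $U\times W$, except possibly when both sides have several parallel parts or both have several series parts. In these two situations, denote those parts by $A_i$ and $B_j$. On $U\times W$, the form $\beta$ then agrees with a combination of the products $x(A_i)y(B_j)$. We can remove these products as follows.

- For parallel parts, $2\tau_{A_i}\tau_{B_j}=\sigma_{A_i\cup B_j}-\sigma_{A_i}-\sigma_{B_j}\in\mathcal V(G)$.
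- Series parts of the two sides form a cyclic chain. Every proper arc of this chain is a side of a 2-separation, and $1-\tau$ is additive along it. Thus $\sigma$ of an arc, minus the sum of $\sigma$ over its parts, is twice the sum of $(1-\tau_F)(1-\tau_{F'})$ over pairs of its parts. Induction on the length of the arc shows that each $(1-\tau_{A_i})(1-\tau_{B_j})$ lies in $\mathcal V(G)$.

We may therefore assume that $\beta$ vanishes on $U\times W$. Then $\beta=x(A)\mu(y)+\nu(x)y(B)$ for linear forms $\mu,\nu$. The equation $x(A)+y(B)=n-1$ reduces $h$ to the form $h_A(x)+h_B(y)$.

By (2), $h_A$ is constant on $\mathcal A_0$ and constant on $\mathcal A_1$. Transfer an affine function of $\tau_A\equiv1-\tau_B$ from $h_A$ to $h_B$ so that both constants become zero. Then $h_B$ vanishes on $\mathcal B_0\cup\mathcal B_1$ as well.

Now $h_A$ vanishes on the spanning trees of $G_A+st$, which has fewer edges than $G$. By induction, $h_A\in\mathcal V(G_A+st)$. Substitute $1-\tau_A$ for the variable of the new edge. The cardinality equation of $G_A+st$ then holds identically. For each of its 2-separations, the polynomials of both sides become $\sigma_{A'}$, where $A'$ is the side avoiding the new edge. Since $(A',E\setminus A')$ is a 2-separation of $G$, we get $h_A\in\mathcal V(G)$. The same argument applies to $h_B$. □
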